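\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}

\begin{document}
\title{\bf A short proof of the formula for the information rate of trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csirmaz and Tardos proved that a tree with at least one edge has information
rate $(2-1/c)^{-1}$, where $c$ is the maximum size of a connected set of
vertices each of which has a neighbor outside the set. We give a simpler,
self-contained proof of this theorem, including its algorithmic part. For the
lower bound on the shares we apply one inequality to each of $2c-1$ edges. For
the upper bound we read an optimal star packing off a single pass over the
tree; the extremal weight function and the case analysis of the original proof
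are not needed. The resulting scheme works over every finite field.

\medskip
\noindent{\bf Keywords. } Secret sharing; information rate; tree; star
packing; entropy method.

\noindent{\bf AMS classification numbers. } 94A62, 94A17, 05C70, 05C85
\end{abstract}

\section{Introduction}\label{sec:intro}

A secret sharing scheme consists of jointly distributed discrete random
variables: a {\em secret} $\xi$, with entropy $0<H(\xi)<\infty$, and a
{\em share} $S_v$ for each participant $v$. In a scheme {\em on a graph} $G$
the participants are the vertices. The two shares on any edge must determine
$\xi$, while the shares of any independent set, taken together, must be
independent of $\xi$. All graphs in this paper are finite and simple and have
at least one edge.

The ratio $\max_v H(S_v)/H(\xi)$ is the {\em load} of the scheme. Its infimum
over all schemes on $G$ is the {\em information complexity} $\sigma(G)$, and
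$\rho(G)=1/\sigma(G)$ is the {\em information rate}.

Lower bounds on $\sigma(G)$ usually come from the entropy method
\cite{capocelli,blundo,csirmaz}, and upper bounds from Stinson's decomposition
construction \cite{stinson}. Csirmaz and Tardos \cite{CT} showed that the two
methods meet on every tree, at a value of the form $2-1/c$. Values of this form
occur for other families too; see \cite{CL09} and the recent work \cite{HC}.
Large girth alone, on the other hand, does not keep the complexity bounded
\cite{CL17}. Our aim is to simplify the proof of the theorem on trees. We begin
with the notions used in \cite{CT}.

\begin{definition}\label{def:core}
A set $X$ of vertices is a {\em core} if $G[X]$ is connected and there are
pairwise nonadjacent vertices $x'\notin X$, one for each $x\in X$, such that
the set of neighbors of $x'$ in $X$ is $\{x\}$. The maximum size of a core is
$c(G)$.

A {\em star} is a subgraph formed by a vertex, its {\em center}, and a nonempty
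set of edges at that vertex. A {\em fractional star packing} gives nonnegative
weights to the stars; it {\em covers} a vertex or an edge with the total weight
of the stars containing it. The {\em star cover rate} $s(G)$ is the least $s$
for which every edge can be covered with weight at least $1$ and every vertex
with weight at most $s$. A {\em star packing} has integer weights, and we
regard it as a list of stars with repetitions allowed.
\end{definition}

In a tree, a connected set $X$ is a core as soon as every $x\in X$ has a
neighbor $x'\notin X$, because a failure of the other conditions would create a
cycle.

\begin{theorem}[\cite{CT,stinson}]\label{thm:general}
Every graph $G$ with at least one edge satisfies
$$2-1/c(G)\le\sigma(G)\le s(G).$$
\end{theorem}

\begin{theorem}[Csirmaz and Tardos \cite{CT}]\label{thm:tree}
If $G$ is a tree on $n\ge2$ vertices and $c=c(G)$, then
$$\sigma(G)=s(G)=2-1/c.$$
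The numbers $c$, $\sigma(G)$ and $\rho(G)$ are computable in linear time.

Over any finite field $\F$, the load $2-1/c$ is attained by a linear scheme
with secret in $\F^c$ and shares in $\F^{2c-1}$. The secret and the shares are
linear images of a uniform vector in $\F^N$, where $N<nc$ if $n\ge3$, and $N=2$
if $n=2$. The matrices of these maps can be written down in time linear in
their size.
\end{theorem}

This differs from the statement in \cite{CT} in two details. There the scheme
is over some finite field; here any field will do, including $\F_2$. Also, the
bound $N<nc$ is stated there without excepting the single edge. With the secret
counted among the images of the random vector, that exception is necessary; see
Section~\ref{sec:alg}.

The main simplification is in the star packing. The proof in \cite{CT}, the
only earlier one we know, first chooses a maximal weighting of the vertices, so
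that every vertex lies in a core of weight exactly $c$. It then considers the
heaviest cores on both sides of each edge, and bounds the cover of a vertex by
a case analysis on a heaviest core through it. We keep the idea of dividing
each edge between its two ends. To divide it we use the recursion by which
\cite[Section IV]{CT} computes $c$. There the packing comes from running that
recursion again with the maximal weights. Our observation is that the
unweighted values already give an optimal packing, and that a two-line count
proves it. The same count shows that the recursion computes $c$.

For the lower bound, \cite{CT} combines an induction on connected sets with
the independent sequence lemma, quoted from \cite{BGS,csirmaz}; a proof of the
latter by mutual information is in \cite[Lemmas 3 and 4]{CL17}. Our argument
reorganizes these two steps. After conditioning on the secret, both become the
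chain rule followed by the same elementary inequality.

Section~\ref{sec:general} proves Theorem~\ref{thm:general},
Section~\ref{sec:trees} proves the formula in Theorem~\ref{thm:tree}, and
Section~\ref{sec:alg} proves the remaining assertions. No result on secret
sharing is used without proof.

\section{Bounds for general graphs}\label{sec:general}

Fix a scheme on $G$ with finite load, and choose the unit of entropy so that
$H(\xi)=1$. Inside an entropy $H$ or a mutual information $I$, a vertex or a
set of vertices stands for the corresponding shares. We start with a
calculation of a kind familiar since \cite{capocelli}.

\begin{lemma}\label{lem:edge}
If $uv$ is an edge and the sets $A\cup\{u\}$ and $A\cup\{v\}$ are both
independent, then $I(u;v\mid A,\xi)\ge1$.
\end{lemma}

\begin{IEEEproof}
The quantity in question is
$$H(A,u,\xi)+H(A,v,\xi)-H(A,\xi)-H(A,u,v,\xi).$$
Erasing $\xi$ lowers each of the first three entropies by $1$ and leaves the
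fourth unchanged. So the quantity equals $I(u;v\mid A)+1\ge1$.
\end{IEEEproof}

The lower bound in Theorem~\ref{thm:general} follows by averaging the next
inequality over a largest core.

\begin{lemma}\label{lem:core}
If $X$ is a core of size $k\ge1$, then $\sum_{x\in X}H(x)\ge2k-1$.
\end{lemma}

\begin{IEEEproof}
As $X$ is connected, we can list it as $x_1,\dots,x_k$ so that each $x_i$ with
$i\ge2$ has an earlier neighbor $p_i$. Write $X_i=\{x_1,\dots,x_i\}$ and
$X'_i=\{x'_1,\dots,x'_i\}$. The chain rule gives
\begin{align*}
\sum_{i=1}^k H(x_i\mid\xi)&=H(X\mid\xi)+\sum_{i=2}^k I(x_i;X_{i-1}\mid\xi),\\
H(X\mid\xi)&\ge I(X;X'_k\mid\xi)=\sum_{i=1}^k I(X;x'_i\mid X'_{i-1},\xi).
\end{align*}
Since $p_i\in X_{i-1}$ and $x_i\in X$, it follows that
$$\sum_{i=1}^k H(x_i)\ge\sum_{i=2}^k I(x_i;p_i\mid\xi)
   +\sum_{i=1}^k I(x_i;x'_i\mid X'_{i-1},\xi).$$
By Lemma~\ref{lem:edge}, each of the $2k-1$ terms on the right is at least $1$.
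In the first sum take $A=\emptyset$. In the second take $A=X'_{i-1}$; both
$A\cup\{x_i\}$ and $A\cup\{x'_i\}$ are independent by the definition of a core.
\end{IEEEproof}

The upper bound is due to Stinson \cite{stinson}, and we include his
construction.

\begin{lemma}\label{lem:stinson}
Let $\F$ be a finite field. Suppose each star $T$ of a star packing has a
linear form $\lambda_T\colon\F^k\to\F$, and for every edge the values
$\lambda_T(\xi)$ of the stars containing it determine $\xi\in\F^k$. Then there
is a linear scheme on $G$, with secret uniform in $\F^k$, in which a vertex
receives one field element for each star containing it.
\end{lemma}

\begin{IEEEproof}
Choose $\xi\in\F^k$ and an element $R_T\in\F$ for each star $T$ in the list,
all uniformly and independently. Give $R_T$ to the center of $T$, and give
$R_T+\lambda_T(\xi)$ to its other vertices. The ends of an edge learn
$\lambda_T(\xi)$ for each $T$ containing the edge, so they learn $\xi$. An
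independent set sees at most one of the two values belonging to each star.
Whatever $\xi$ is, the values seen from different stars are uniform and
independent, so they reveal nothing about $\xi$.
\end{IEEEproof}

The linear program defining $s(G)$ has a rational optimal solution. Clearing
denominators gives an integer $k\ge1$ and a star packing that covers each edge
at least $k$ times and each vertex at most $k\,s(G)$ times. Take $\F$ large,
view $\xi\in\F^k$ as a polynomial of degree less than $k$, and let the
$\lambda_T$ be evaluations at distinct points. Any $k$ of these determine
$\xi$, so Lemma~\ref{lem:stinson} yields a scheme of load at most $s(G)$. This
proves Theorem~\ref{thm:general}.

\section{Exact complexity of trees}\label{sec:trees}

We construct a core and a packing together, so that each certifies the
optimality of the other. By Theorem~\ref{thm:general}, the number $k$ in the
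lemma below satisfies
\begin{equation}\label{eq:sandwich}
2-\frac1k\le2-\frac1{c(G)}\le\sigma(G)\le s(G)\le\frac{2k-1}k .
\end{equation}
Hence equality holds throughout. This gives the formula in
Theorem~\ref{thm:tree}, and also $k=c(G)$.

\begin{lemma}\label{lem:tree}
Let $G$ be a tree with at least one edge. For some $k\ge1$, it has a core of
size $k$ and a star packing that covers each edge exactly $k$ times and each
vertex at most $2k-1$ times.
\end{lemma}

\begin{IEEEproof}
Root $G$ at a leaf $r$. Call the vertices of degree at least two {\em inner};
each of them has a parent and at least one child. Put $a_v=0$ for every leaf
$v\ne r$. Moving toward the root, define for every inner vertex $v$
\begin{equation}\label{eq:rec}
b_v=1+\sum_u a_u,\qquad m_v=\min_u a_u,\qquad a_v=b_v-m_v,
\end{equation}
where $u$ runs over the children of $v$. Let $k$ be the largest $b_v$, or $k=1$
if $G$ is a single edge.

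{\em The core.} The numbers $a_v$ and $b_v$ are the sizes of the following
sets. For a leaf $v\ne r$ let $A_v=\emptyset$. For an inner vertex $v$ choose a
child $u^*$ with $a_{u^*}=m_v$, and let
$$B_v=\{v\}\cup\bigcup_u A_u,\qquad A_v=B_v\setminus A_{u^*}.$$
By induction, for inner $v$ both sets are connected and consist of $v$ and some
of its descendants. Also by induction, every vertex of $A_v$ has a child
outside $A_v$; for $v$ itself this child is $u^*$. So every vertex of $B_v$
other than $v$ has a child outside $B_v$, and $v$ has its parent outside. Thus
each $B_v$ is a core, and one of them has size $k$. In a single edge either
endpoint is a core.

{\em The packing.} For each $v\ne r$ with parent $p$ put
$$t(v,p)=a_v,\qquad t(p,v)=k-a_v.$$
These are integers between $0$ and $k$. For every vertex $v$ and
$1\le j\le\max_w t(v,w)$, let the {\em $j$th star at $v$} have center $v$ and
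consist of the edges $vw$ with $t(v,w)\ge j$.

An edge $vw$ lies in $t(v,w)+t(w,v)=k$ of these stars. Therefore each leaf,
including $r$, lies in $k\le2k-1$ stars. For an inner vertex $v$ we have
$a_v+m_v=b_v\le k$, so the number of stars with center $v$ is
$$\max\{a_v,\;k-m_v\}=k-m_v.$$
By (\ref{eq:rec}), the number of stars that contain $v$ and are centered at its
parent or at one of its children is
$$(k-a_v)+\sum_u a_u=k-1+m_v.$$
The total is $2k-1$.
\end{IEEEproof}

\begin{figure}[htb]
\setlength\unitlength{0.008\linewidth}
\begin{center}\begin{picture}(80,30)(0,-4)
\put(0,10){\line(1,0){20}}
\put(20,10){\line(2,1){20}}
\put(20,10){\line(2,-1){20}}
\put(40,20){\line(1,0){40}}
\put(40,20){\line(2,-1){20}}
\put(40,0){\line(1,0){20}}
\multiput(0,10)(20,0)2{\makebox(0,0){$\bullet$}}
\multiput(40,20)(20,0)3{\makebox(0,0){$\bullet$}}
\multiput(40,0)(20,0)2{\makebox(0,0){$\bullet$}}
\put(60,10){\makebox(0,0){$\bullet$}}
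\put(0,6){\makebox(0,0){$r$}}
\put(19,6){\makebox(0,0){$v$}}
\put(19,14){\makebox(0,0){$\scriptstyle3$}}
\put(40,24){\makebox(0,0){$\scriptstyle2$}}
\put(60,24){\makebox(0,0){$\scriptstyle1$}}
\put(80,24){\makebox(0,0){$\scriptstyle0$}}
\put(41,4){\makebox(0,0){$\scriptstyle1$}}
\put(64,10){\makebox(0,0){$\scriptstyle0$}}
\put(64,0){\makebox(0,0){$\scriptstyle0$}}
\end{picture}\end{center}
\caption{The values $a_u$ on a tree with $k=4$.}\label{fig:tree}
\end{figure}

In Figure~\ref{fig:tree}, for example, $b_v=4$ and $m_v=1$, and the core $B_v$
consists of the four inner vertices. The vertex $v$ is the center of three
stars. It also lies in one star centered at $r$ and in $2+1$ stars centered at
its children, so it is covered seven times.

\section{Algorithms}\label{sec:alg}

Evaluating (\ref{eq:rec}) at a vertex takes a number of steps proportional to
its degree, so $k$ is found in $O(n)$ steps. By (\ref{eq:sandwich}) we have
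$k=c$, which gives $\sigma(G)$ and $\rho(G)$ as well.

To obtain the scheme, let $\F$ be any finite field and write
$\xi=(\xi_1,\dots,\xi_c)$. If $T$ is the $j$th star at $v$, put
$$\lambda_T(\xi)=\begin{cases}
\xi_j&\text{if $v$ has even distance from $r$,}\\
\xi_{c+1-j}&\text{otherwise.}
\end{cases}$$
Consider an edge $vw$, where $v$ has even distance from $r$. The stars
containing it carry the first $t(v,w)$ and the last $t(w,v)=c-t(v,w)$
coordinates of $\xi$, that is, all of them. So Lemma~\ref{lem:stinson} gives a
linear scheme with shares of length at most $2c-1$, and we pad the shorter ones
with zeros. Its load is at most $2-1/c$, hence exactly $2-1/c$.

The random vector consists of $\xi$ and one element $R_T$ per star. Each vertex
is the center of at most $c$ stars. There is a leaf other than $r$, and it is
the center of none. If $n\ge3$, then the child $v$ of $r$ is inner, so
$a_v\ge1$ and $r$ is the center of $c-a_v\le c-1$ stars. Thus
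$$N\le c+(n-2)c+(c-1)<nc.$$
If $n=2$, then $c=1$ and there is one star, so $N=2$. This cannot be improved:
a share that is a linear image of a single field element either is constant or
determines that element, and with it the secret.

The matrix of the secret is a coordinate projection. Each nonzero row in the
matrix of a share represents some $R_T$ or some $R_T+\xi_i$, so it has one or
two entries equal to $1$ and no other nonzero entry. Number the stars
consecutively, center by center. There is one row of the first kind for each
star. There is one row of the second kind, given to $w$, for each ordered pair
$(v,w)$ of neighbors and each $1\le j\le t(v,w)$. So all nonzero entries can be
listed in $O(nc)$ steps, and the full matrices can be written in time linear in
their size. This completes the proof of Theorem~\ref{thm:tree}.

\end{document}
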